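# Network Localization: The Limits of Distributed Local Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much communication $K$ sensors need in order to classify a stationary point of the least squares localization problem in the plane. Gur and Sabach gave a necessary condition for local optimality that each sensor checks with its neighbors, and we show how far any such condition can be strengthened in the worst case. With messages of unrestricted length, $\Theta((K/\epsilon)^{1/3})$ rounds are necessary and sufficient to expose every Hessian eigenvalue below $-\epsilon$, for $K^{-2}\le\epsilon\le1$. With messages of $B$ bits and $\epsilon\le1/24$, a deterministic condition needs $\Omega(K\log(1/\epsilon)/B)$ rounds, even on a unit disk network of diameter two. For messages of logarithmic length, we match this bound up to logarithmic factors when the sensors know the graph. Finally, a condition that is both necessary and sufficient needs $\Omega(K^2/B)$ rounds, even with randomization and with data of logarithmic bit length. Up to a logarithmic factor, this is the cost of sending all the data to one sensor.

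**Keywords:** sensor network localization; optimality condition; saddle point; distributed computation; lower bound

## 1 Introduction

In this paper, we consider the planar Sensor Network Localization (SNL) problem

$$\min_{\mathbf x_1,\ldots,\mathbf x_K\in\mathbb R^2}\quad \mathcal F(\mathbf x)\equiv\sum_{(i,j)\in\mathcal E}\left(\|\mathbf x_i-\mathbf x_j\|-d_{ij}\right)^2,\tag{1}$$

where $\mathcal E$ is the set of links of a connected network and $d_{ij}>0$ are distance measurements. A point is *stationary* if $\mathcal F$ is differentiable there and its gradient vanishes. Stationarity is easy to check without a central unit, since each sensor can compute its own part of the gradient. Local optimality is a property of the whole network.

Gur and Sabach [10, Theorem 4] proved that every local minimum point satisfies

$$\frac{d_{ij}}{\|\mathbf x_i-\mathbf x_j\|}\le|\mathcal E_i|\quad\text{for all } i \text{ and all } j\in\mathcal E_i,\tag{2}$$

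where $\mathcal E_i$ is the set of neighbors of sensor $i$. They also proposed a stronger condition, in which each cluster of sensors examines its principal sub-matrix of the Hessian [10, Remark 4]. Both conditions are only necessary. Our goal is to find out whether a better distributed condition, of any form, could recognize many more saddle points at a comparable cost. Our contributions are the following.

1. In Section 4.1, we allow messages of unrestricted length. We prove that the cluster condition, applied to all balls of $r$ hops, exposes every Hessian eigenvalue below $-CK/r^3$. For $K\ge16r+8$, we prove that no necessary condition checked in $r$ rounds improves on this by more than a constant factor.

2. In Section 4.2, we limit messages to $B$ bits. A deterministic necessary condition that exposes every eigenvalue below $-\epsilon$, where $\epsilon\le1/24$, then needs $\Omega(K\log(1/\epsilon)/B)$ rounds on a network of diameter two. Appendix A gives a nearly matching procedure for sensors that know the graph.

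3. In Section 5, we prove that deciding local optimality at every stationary point takes $\Omega(K^2/B)$ rounds, even with randomization. The hard instances have diameter three and a positive semi-definite Hessian.

## 2 Distributed Optimality Conditions

In this section, we define the conditions to which our bounds apply, and then discuss earlier work.

An *instance* consists of a network, its measurements, and a stationary point $\mathbf x$ of $\mathcal F$. The *local data* of sensor $i$ are $\mathbf x_i$ and the pairs $(\mathbf x_j,d_{ij})$, $j\in\mathcal E_i$.

A *test* runs in synchronous rounds. In each round, every sensor sends one message to each neighbor. Messages are either unrestricted or strings of $B$ bits, as in the standard LOCAL and CONGEST models. Local computation is exact and free. The test may be designed for the given graph, which only strengthens the lower bounds. At the end each sensor may object, and $\mathbf x$ *passes* if none does. We call a test

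- *necessary*, if every local minimum point passes;
- an *$\epsilon$-test*, if it is necessary and no stationary point with $\lambda_{\min}(\nabla^2\mathcal F(\mathbf x))<-\epsilon$ passes;
- *exact*, if a stationary point passes if and only if it is a local minimum point.

A *randomized* test may use shared random bits, and must give each required outcome with probability at least $3/4$. In these terms, (2) is a necessary test with zero rounds.

We say that an instance has *noise at most $\eta$* if $|d_{ij}-\ell_{ij}|\le\eta\ell_{ij}$ on every link, where $\ell_{ij}\equiv\|\mathbf x_i-\mathbf x_j\|$. It is a *unit disk instance* if two sensors are linked exactly when their distance in $\mathbf x$ is at most a common radio range.

The closest work to ours is [10]. Stronger conditions can be built on distributed eigenvalue iterations [12], which have been used to certify solutions and escape saddles in pose-graph optimization [21]. Lower bounds for decentralized optimization, such as [19], concern minimization by restricted classes of algorithms. The centralized complexity of testing optimality is studied in [1, 17, 20], and has no direct consequence in a model where computation is free. Recent results remove spurious local minima by raising the dimension [5, 23], but they treat squared distances under restrictive measurement models. We know of no earlier communication lower bound for classifying the stationary points of Problem (1).

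Several of our tools are classical. Stress matrices and cables come from rigidity theory [3, 4]. The identity (5) below is a discrete form of the IMS localization formula [6]. Arguments based on indistinguishable neighborhoods go back to [15]. Reductions from two-party communication are standard for bounded messages [7]; two cliques joined by a matching appear in [8], and nearly quadratic bounds from a small cut appear in [2]. We also use fooling sets [13], packing arguments in the spirit of [22], and the relation between copositivity and local optimality [17].

## 3 Stationary Points with a Prescribed Hessian

In this section, we develop the construction that underlies all three lower bounds. At a differentiable point $\mathbf x$, let $\mathbf e_{ij}\equiv(\mathbf x_i-\mathbf x_j)/\ell_{ij}$ and $\mathbf H\equiv\frac12\nabla^2\mathcal F(\mathbf x)$. Direct differentiation (see [10, Section 5.1]) gives

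$$\mathbf w^T\mathbf H\mathbf w=\sum_{(i,j)\in\mathcal E}(\mathbf w_i-\mathbf w_j)^T\mathbf G_{ij}(\mathbf w_i-\mathbf w_j),\qquad \mathbf G_{ij}\equiv\mathbf e_{ij}\mathbf e_{ij}^T+\Big(1-\frac{d_{ij}}{\ell_{ij}}\Big)\big(\mathbf I-\mathbf e_{ij}\mathbf e_{ij}^T\big).\tag{3}$$

The eigenvalues of $\mathbf G_{ij}$ are $1$ and $1-d_{ij}/\ell_{ij}$. Throughout, we write $\mathbf w_i=(\xi_i,\zeta_i)$, and the norm of a matrix is its spectral norm.

**Lemma 1.** *Let $\mathbf x_1,\ldots,\mathbf x_K$ be distinct points and let $0<\eta<1$. Let $\boldsymbol\Omega$ be a symmetric $K\times K$ matrix with $\sum_j\Omega_{ij}=0$ and $\sum_j\Omega_{ij}\mathbf x_j=\mathbf 0$ for all $i$. For $i\ne j$, assume that $|\Omega_{ij}|\le\eta$, and that $\Omega_{ij}=0$ unless $(i,j)$ is a horizontal link. Set $d_{ij}=(1+\Omega_{ij})\ell_{ij}$ on every link. Then,*

*(i) $\mathbf x$ is a stationary point, and the instance has noise at most $\eta$.*

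*(ii) For all $\mathbf w$, it holds that*

$$\mathbf w^T\mathbf H\mathbf w=\sum_{(i,j)\in\mathcal E}\langle\mathbf e_{ij},\mathbf w_i-\mathbf w_j\rangle^2+\boldsymbol\zeta^T\boldsymbol\Omega\boldsymbol\zeta.\tag{4}$$

*(iii) If $\boldsymbol\Omega\succeq0$, then $\mathbf x$ is a global minimum point.*

*Proof.* (i). The noise bound is immediate, and

$$\nabla_{\mathbf x_i}\mathcal F(\mathbf x)=-2\sum_j\Omega_{ij}(\mathbf x_i-\mathbf x_j)=\mathbf 0.$$

(ii). On a horizontal link, $\mathbf I-\mathbf e_{ij}\mathbf e_{ij}^T$ is the projection onto the vertical axis. Since the rows of $\boldsymbol\Omega$ sum to zero, we have $-\sum_{(i,j)\in\mathcal E}\Omega_{ij}(\zeta_i-\zeta_j)^2=\boldsymbol\zeta^T\boldsymbol\Omega\boldsymbol\zeta$. Now use (3).

(iii). For $\ell>0$ and any $\ell'$, we have

$$(\ell'-d)^2-(\ell-d)^2=\frac d\ell(\ell'-\ell)^2+\Big(1-\frac d\ell\Big)(\ell'^2-\ell^2).$$

Take $\ell'=\|\mathbf y_i-\mathbf y_j\|$, drop the first term on the right, and sum over the links. This gives

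$$\mathcal F(\mathbf y)-\mathcal F(\mathbf x)\ge\sum_{i,j}\Omega_{ij}\langle\mathbf y_i,\mathbf y_j\rangle-\sum_{i,j}\Omega_{ij}\langle\mathbf x_i,\mathbf x_j\rangle.$$

The first sum is non-negative and the second is zero. □

## 4 Detecting Strict Saddle Points

### 4.1 Messages of Unrestricted Length

We denote by $\mathcal B(i,r)$ the set of sensors within $r$ hops of $i$. In $r$ rounds, sensor $i$ can collect the principal sub-matrix of the Hessian on $\mathcal B(i,r)$, and object if it is not positive semi-definite. This is the cluster condition of [10] with balls as clusters, and we call it the *ball test* of radius $r$. It is clearly necessary.

We first bound the curvature that this test can miss. To this end, fix an integer $\rho\ge1$ and let $N_i\equiv|\mathcal B(i,2\rho+1)|$. We call sensor $i$ *light* if $|\mathcal E_i|\le12N_i/\rho$, and we call a link light if both of its ends are light.

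**Lemma 2.** *Any path between two sensors that are at least $\rho$ hops apart contains at least $\rho/2$ light links.*

*Proof.* Let $o$ be one end of the path, let $V_s$ be the set of sensors exactly $s$ hops from $o$, and let $N\equiv|\mathcal B(o,\rho+1)|$. For $0\le s\le\rho$, every $i\in V_s$ satisfies $N_i\ge N$ and

$$|\mathcal E_i|\le D_s\equiv|V_{s-1}|+|V_s|+|V_{s+1}|.$$

If $V_s$ contains a sensor that is not light, then $D_s>12N/\rho$. Since $\sum_{s=0}^\rho D_s\le3N$, this happens for at most $\rho/4$ values of $s$. Hence, at least $\rho/2$ of the pairs $(V_s,V_{s+1})$, $0\le s<\rho$, contain only light sensors. The path has a link between the two layers of each such pair. □

**Theorem 1.** *On every network with $K$ sensors, the ball test of radius $3\rho$ is an $\epsilon$-test for $\epsilon=144K/\rho^3$.*

*Proof.* Assume that $\mathbf x$ passes. Each diagonal block of $\mathbf H$ then has a non-negative trace, that is, $\sum_{j\in\mathcal E_i}(2-d_{ij}/\ell_{ij})\ge0$. Therefore,

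$$\sum_{j\in\mathcal E_i}\|\mathbf G_{ij}\|\le\sum_{j\in\mathcal E_i}\Big(1+\frac{d_{ij}}{\ell_{ij}}\Big)\le3|\mathcal E_i|.$$

Let $\mathbf H\mathbf v=-\lambda\mathbf v$ with $\lambda>0$ and $\mathbf v\ne\mathbf 0$. For a real function $f$ on the sensors, let $f\mathbf v$ be the vector with blocks $f(i)\mathbf v_i$. Writing $2f(i)f(j)=f(i)^2+f(j)^2-(f(i)-f(j))^2$, we obtain

$$(f\mathbf v)^T\mathbf H(f\mathbf v)=-\lambda\sum_if(i)^2\|\mathbf v_i\|^2+\sum_{(i,j)\in\mathcal E}(f(i)-f(j))^2\,\mathbf v_i^T\mathbf G_{ij}\mathbf v_j.\tag{5}$$

For each sensor $a$, let $\delta_a(i)$ be the least number of light links on a path from $i$ to $\mathcal B(a,2\rho+1)$, and define

$$f_a(i)\equiv\max\{0,\,1-2\delta_a(i)/\rho\}.$$

This function equals $1$ on $\mathcal B(a,2\rho+1)$, so $\sum_af_a(i)^2\ge N_i$. It changes by at most $2/\rho$ along a light link, and does not change along any other link. By Lemma 2 it vanishes outside $\mathcal B(a,3\rho)$, so the left-hand side of (5) is non-negative for $f=f_a$. Summing over the $K$ choices of $a$ yields

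$$\begin{aligned}\lambda\sum_iN_i\|\mathbf v_i\|^2&\le\frac{4K}{\rho^2}\sum_{(i,j)\text{ light}}\|\mathbf G_{ij}\|\,\frac{\|\mathbf v_i\|^2+\|\mathbf v_j\|^2}{2}\\&\le\frac{6K}{\rho^2}\sum_{i\text{ light}}|\mathcal E_i|\,\|\mathbf v_i\|^2\le\frac{72K}{\rho^3}\sum_iN_i\|\mathbf v_i\|^2.\end{aligned}$$

Thus $\lambda\le72K/\rho^3$, and the result follows since $\nabla^2\mathcal F(\mathbf x)=2\mathbf H$. □

Next, we show that no other test does essentially better.

**Theorem 2.** *Let $r\ge0$, $K\ge16r+8$ and $0<\eta\le1/2$. There is a network with $K$ sensors that has no $\epsilon$-test with $r$ rounds, deterministic or randomized, for any $\epsilon\le\eta K/(4r+2)^3$. This holds already for unit disk instances with noise at most $\eta$, and even if only global minimum points are required to pass.*

*Proof.* Let $N\equiv4r+2$ and $b\equiv4\lfloor K/(4N)\rfloor$, so that $b>K/(2N)$. Place sensor $i$ at $(i,0)$ and take the radio range to be $2b$. Divide the first $Nb$ sensors into $N$ consecutive blocks of size $b$. Any two sensors in the same block or in adjacent blocks are linked.

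Let $\mathbf y_s\in\mathbb R^K$ repeat the pattern $(1,-1,-1,1)$ on block $s$ and vanish elsewhere. It is orthogonal to $(1,\ldots,1)$ and to $(1,2,\ldots,K)$. For $\alpha,\alpha'\in\{-1/N,1\}$, let $\mathbf J$ be the tridiagonal matrix of the quadratic form

$$\alpha\theta_1^2+\sum_{s=1}^{N-1}(\theta_s-\theta_{s+1})^2+\alpha'\theta_N^2,$$

and set $\boldsymbol\Omega\equiv\frac\eta2\sum_{s,t}J_{st}\mathbf y_s\mathbf y_t^T$. Since $|J_{st}|\le2$, Lemma 1 gives an instance, which we denote by $I(\alpha,\alpha')$.

The Cauchy–Schwarz inequality gives $\theta_1^2/N\le\sum_s(\theta_s-\theta_{s+1})^2+\theta_N^2$. Hence $\boldsymbol\Omega\succeq0$ in $I(-1/N,1)$, and by symmetry also in $I(1,-1/N)$. In both instances, $\mathbf x$ is a global minimum point.

In $I(-1/N,-1/N)$, take $\boldsymbol\xi=\mathbf 0$ and $\boldsymbol\zeta=\sum_s\mathbf y_s$. Then (4) equals $-\eta b^2/N$, while $\|\mathbf w\|^2=Nb$. Therefore,

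$$\lambda_{\min}(\nabla^2\mathcal F(\mathbf x))\le-\frac{2\eta b}{N^2}<-\frac{\eta K}{N^3}.$$

The parameter $\alpha$ affects only the local data of block $1$, and $\alpha'$ only those of block $N$. These blocks are at least $((N-2)b+1)/(2b)>2r$ hops apart, so no sensor is within $r$ hops of both. For fixed random bits, every sensor therefore decides in $I(-1/N,-1/N)$ as it does in one of the other two instances. Thus the saddle point passes whenever both minimum points pass, which happens with probability at least $1/2$. □

Taking $\eta=1/2$ and solving both bounds for the number of rounds gives the following.

**Corollary 1.** *For large $K$ and $K^{-2}\le\epsilon\le1$, the number of rounds needed by an $\epsilon$-test with unrestricted messages is $\Theta((K/\epsilon)^{1/3})$ in the worst case over networks with $K$ sensors.*

### 4.2 Messages of Bounded Length

On a network of diameter two, the ball test of radius two sees the entire Hessian. We now show that the number of bits remains an obstacle.

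Let $K=2k$. Place a lower row of sensors at $(i,0)$ and an upper row at $(i,k)$, $i=1,\ldots,k$, and take the radio range to be $k$. Each row is a clique, and the rows are joined by exactly $k$ vertical links.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^k$ onto the complement of $(1,\ldots,1)$ and $(1,2,\ldots,k)$. Fix $0<\eta\le1/2$ and $0<\epsilon<\eta/6$, and define

$$\mathcal S\equiv\{\mathbf T=\mathbf T^T:\ \mathbf T=\mathbf P\mathbf T\mathbf P,\ \|\mathbf T\|\le\eta/2\}.$$

For $\mathbf T,\mathbf T'\in\mathcal S$, let $\boldsymbol\Omega$ be block diagonal, with the block $\mathbf T(\mathbf I-\mathbf T)^{-1}$ on the lower row and the block $\epsilon\mathbf P-\mathbf T'$ on the upper row. Both blocks have norm at most $\eta$, so Lemma 1 gives an instance $I(\mathbf T,\mathbf T')$. The local data of the lower row depend only on $\mathbf T$, and those of the upper row only on $\mathbf T'$.

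**Lemma 3.** *(i) In $I(\mathbf T,\mathbf T)$, the point $\mathbf x$ is a local minimum point.*

*(ii) If $\lambda_{\min}(\mathbf T-\mathbf T')\le-3\epsilon$, then $\lambda_{\min}(\nabla^2\mathcal F(\mathbf x))<-\epsilon$ in $I(\mathbf T,\mathbf T')$.*

*Proof.* We use primes for the displacements of the upper row. The vertical links contribute $\|\boldsymbol\zeta-\boldsymbol\zeta'\|^2$ to (4). Completing the square with $\mathbf g\equiv\boldsymbol\zeta-(\mathbf I-\mathbf T)\boldsymbol\zeta'$, we get

$$\mathbf w^T\mathbf H\mathbf w=\sum_{i<j}\big[(\xi_i-\xi_j)^2+(\xi_i'-\xi_j')^2\big]+\mathbf g^T(\mathbf I-\mathbf T)^{-1}\mathbf g+\boldsymbol\zeta'^T(\epsilon\mathbf P+\mathbf T-\mathbf T')\boldsymbol\zeta'.\tag{6}$$

(i). For $\mathbf T'=\mathbf T$, the form (6) is non-negative. It vanishes exactly when $\boldsymbol\xi$ and $\boldsymbol\xi'$ are constant and $\boldsymbol\zeta=\boldsymbol\zeta'\in\ker\mathbf P$. Thus $\ker\mathbf H$ has dimension four.

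Consider the configurations with lower row $\mathbf c+i\mathbf a$ and upper row $\mathbf c+i\mathbf a+k\mathbf a'$, where $\mathbf c\in\mathbb R^2$ and $\mathbf a,\mathbf a'$ are unit vectors. They form a four-dimensional manifold $\mathcal M$ through $\mathbf x$, on which all link lengths are constant. Hence $\mathcal F$ is constant on $\mathcal M$, and the computation in Lemma 1(i) shows that all points of $\mathcal M$ are stationary. The tangent space of $\mathcal M$ at $\mathbf x$ is therefore contained in $\ker\mathbf H$, and so equals it.

It follows that every point near $\mathbf x$ has the form $\mathbf y+\mathbf w$, with $\mathbf y\in\mathcal M$ near $\mathbf x$ and a small $\mathbf w\perp\ker\mathbf H$. By continuity, the Hessian is positive definite on $(\ker\mathbf H)^\perp$ throughout a neighborhood of $\mathbf x$. Taylor's theorem gives $\mathcal F(\mathbf y+\mathbf w)\ge\mathcal F(\mathbf y)=\mathcal F(\mathbf x)$.

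(ii). Let $\boldsymbol\zeta'$ be a unit eigenvector of $\mathbf T-\mathbf T'$ for its least eigenvalue, and take $\boldsymbol\xi=\boldsymbol\xi'=\mathbf g=\mathbf 0$. Then (6) is at most $-2\epsilon$, and $\|\mathbf w\|^2\le1+(5/4)^2<4$. Since $\nabla^2\mathcal F(\mathbf x)=2\mathbf H$, the result follows. □

**Theorem 3.** *Let $K\ge8$ be even, $0<\eta\le1/2$ and $0<\epsilon<\eta/6$. On the network above, any deterministic $\epsilon$-test with $B$-bit messages needs at least*

$$\frac{K-6}{8B}\,\log_2\frac{\eta}{6\epsilon}$$

*rounds. This holds already for unit disk instances with noise at most $\eta$.*

*Proof.* The set $\mathcal S$ is a ball of radius $\eta/2$ in a normed space of dimension $M\equiv(k-1)(k-2)/2$. Let $\mathcal S_0\subseteq\mathcal S$ be a maximal set with pairwise distances at least $3\epsilon$. The balls of radius $3\epsilon$ around its elements cover $\mathcal S$, so comparing volumes gives $|\mathcal S_0|\ge(\eta/(6\epsilon))^M$.

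For each $\mathbf T\in\mathcal S_0$, record all the messages sent over the vertical links in $I(\mathbf T,\mathbf T)$. By Lemma 3(i), no sensor objects in these instances.

Assume that two different elements $\mathbf T,\mathbf T'$ have the same record. Exchanging them if needed, we have $\lambda_{\min}(\mathbf T-\mathbf T')\le-3\epsilon$. By induction on the rounds, in $I(\mathbf T,\mathbf T')$ the lower row behaves as in $I(\mathbf T,\mathbf T)$ and the upper row as in $I(\mathbf T',\mathbf T')$. Hence $I(\mathbf T,\mathbf T')$ passes, which is impossible by Lemma 3(ii).

So the records are distinct. In $r$ rounds a record has $2kBr$ bits, and therefore $2kBr\ge M\log_2(\eta/(6\epsilon))$. Finally, $M/(2k)\ge(k-3)/4=(K-6)/8$. □

*Remark* 1. The bound also applies to conditions that involve auxiliary variables, such as multipliers. Suppose that each sensor receives a private hint of unlimited size. Require that every local minimum point passes for some hints, and that no point with an eigenvalue below $-\epsilon$ passes for any hints. The proof is unchanged, with each row keeping its hints in the mixed instance.

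The network of Theorem 3 has order $K^2$ links, so one might expect other networks to require quadratically many rounds. The next result, proved in Appendix A, rules this out.

**Proposition 1.** *Let $0<\epsilon\le1$. Every network with $K$ sensors has a deterministic $\epsilon$-test, designed for its graph, that uses $B$-bit messages and*

$$O\left(K\log K\cdot\left\lceil\frac{\log(K/\epsilon)}{B}\right\rceil\right)$$

*rounds.*

For $B=\lceil\log_2K\rceil$ and $\eta=1/2$, the two bounds differ by a factor $O(\log^2K)$ for all $\epsilon\le1/24$. The factor is $O(\log K)$ if in addition $\epsilon\le1/K$.

## 5 Recognizing Local Minimum Points

An exact test must also reject the saddle points whose Hessian is positive semi-definite. In this section, we prove that this raises the number of rounds from nearly linear to nearly quadratic.

We use the following theorem [11, 18]. Suppose that two parties hold subsets $X$ and $Y$ of a set of size $m$, and share random bits. To decide whether $X\cap Y=\emptyset$ with error probability at most $1/4$, they must exchange $\Omega(m)$ bits.

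### 5.1 A Copositivity Problem

Let $k\ge2$ and $X\subseteq\{1,\ldots,k\}^2$. For $\mathbf p,\mathbf q\in\mathbb R^k$ and $t,u\in\mathbb R$, we define

$$\begin{aligned}\Phi_X(\mathbf p,\mathbf q,t,u)\equiv{}&\Big(\sum_ip_i-t\Big)^2+\Big(\sum_jq_j-t\Big)^2+\Big(\sum_iip_i+k\sum_jjq_j-u\Big)^2\\&+\sum_{i<i'}p_ip_{i'}+\sum_{j<j'}q_jq_{j'}+\sum_{(i,j)\notin X}p_iq_j.\end{aligned}$$

For two such sets $X,Y$ and $\mathbf z=(\mathbf p,\mathbf q,t,u,\mathbf p',\mathbf q',t',u')$, we define

$$\Phi(\mathbf z)\equiv\Phi_X(\mathbf p,\mathbf q,t,u)+\Phi_Y(\mathbf p',\mathbf q',t',u')+(t-t')^2+(u-u')^2.$$

Let $\gamma\equiv10^{-5}k^{-8}$, and let $\mathbf Q$ be the symmetric matrix with $\mathbf z^T\mathbf Q\mathbf z=\Phi(\mathbf z)-\gamma\|\mathbf z\|^2$.

**Lemma 4.** *(i) If $X\cap Y\ne\emptyset$, then $\mathbf z^T\mathbf Q\mathbf z<0$ for some $\mathbf z\ge\mathbf 0$.*

*(ii) If $X\cap Y=\emptyset$, then $\mathbf z^T\mathbf Q\mathbf z\ge\gamma\|\mathbf z\|^2$ for all $\mathbf z\ge\mathbf 0$.*

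*Proof.* (i). Let $(i,j)\in X\cap Y$. Take $\mathbf p=\mathbf p'$ and $\mathbf q=\mathbf q'$ to be the $i$-th and $j$-th unit vectors, $t=t'=1$ and $u=u'=i+kj$. Then $\Phi(\mathbf z)=0$.

(ii). For $\mathbf z\ge\mathbf 0$, every term of $\Phi(\mathbf z)$ is non-negative. Let $\sigma\equiv\sqrt{\Phi(\mathbf z)}$. We claim that $t\le20k^2\sigma$. Otherwise, we can scale $\mathbf z$ so that $t=1$ and $\sigma<1/(20k^2)$.

Let $\mathbf a$ be any of $\mathbf p,\mathbf q,\mathbf p',\mathbf q'$, and let $S$ be the sum of its entries. Then $|S-1|\le2\sigma$ and

$$S\Big(S-\max_ia_i\Big)\le S^2-\sum_ia_i^2\le2\sigma^2.$$

Hence $S-\max_ia_i\le\sigma$, and $\mathbf a$ is within $4\sigma$ of a coordinate unit vector in the $\ell_1$ norm. Let $i,j,i',j'$ be the indices of these four unit vectors.

Both $p_iq_j$ and $p'_{i'}q'_{j'}$ are at least $(1-4\sigma)^2>\sigma^2$, so $(i,j)\in X$ and $(i',j')\in Y$. Moreover,

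$$|u-(i+kj)|\le\sigma+4\sigma(k+k^2)\le9k^2\sigma,$$

and the same holds with primes. As $|u-u'|\le\sigma$, the integers $i+kj$ and $i'+kj'$ differ by at most $19k^2\sigma<1$. Thus $(i,j)=(i',j')\in X\cap Y$, a contradiction.

By the claim, $t$, $t'$ and the four sums are at most $22k^2\sigma$, and so $u,u'\le45k^4\sigma$. It follows that $\|\mathbf z\|\le222k^4\sigma$, which gives $\Phi(\mathbf z)\ge2\gamma\|\mathbf z\|^2$. □

### 5.2 Lower Bound for a Necessary and Sufficient Condition

We now realize $\mathbf Q$ in a network with $K=8k+14$ sensors. Its right half consists of:

- three *frame sensors* $A_1,A_2,A_3$, placed at $(1,0)$, $(2,0)$ and $(1,1)$;
- one *variable sensor* for each of the $2k+2$ unprimed coordinates of $\mathbf z$, placed at $(s,0)$, $s=3,\ldots,2k+4$;
- for each variable sensor, a *midpoint sensor*, placed halfway between it and $A_3$ and linked to these two sensors only.

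The sensors $A_1,A_2$ and the variable sensors form a clique. The left half is the mirror image of the right half in the vertical axis, and carries the primed coordinates.

In addition, the six frame sensors form a clique, and so do the eight sensors $A_1,A_2,t,u,A_1',A_2',t',u'$. The two halves are thus joined by $9+16-4=21$ links, and the diameter is three.

With vertical displacements $\boldsymbol\zeta$ we associate a vector $\mathbf z=\mathbf C\boldsymbol\zeta$. For the variable sensor $i$ placed at $(s,0)$, we set

$$z_i\equiv\zeta_i-(s-1)\zeta_{A_2}+(s-2)\zeta_{A_1},$$

and likewise in the left half. The matrix $\mathbf C$ annihilates every affine function of the positions. Let

$$\boldsymbol\Omega\equiv\theta\,\mathbf C^T\mathbf Q\mathbf C,\qquad\theta\equiv k^{-c},$$

where $c$ is a sufficiently large absolute integer. The only products of unprimed and primed coordinates in $\Phi$ are $tt'$ and $uu'$. Therefore, the off-diagonal entries of $\boldsymbol\Omega$ are supported on horizontal links. Since $\|\mathbf C\|$ and $\|\mathbf Q\|$ are $k^{O(1)}$, Lemma 1 gives an instance $I(X,Y)$ with noise at most $1/K$.

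The local data of the right half depend only on $X$, and those of the left half only on $Y$.

**Lemma 5.** *In $I(X,Y)$, the Hessian at $\mathbf x$ is positive semi-definite. The point $\mathbf x$ is a local minimum point if and only if $X\cap Y=\emptyset$.*

*Proof.* We first eliminate the midpoint sensors. For $\mathbf a,\mathbf b\in\mathbb R^2$ and $\ell>0$, it holds that

$$\min_{\mathbf m}\Big\{\big(\|\mathbf m-\mathbf a\|-\tfrac\ell2\big)^2+\big(\|\mathbf m-\mathbf b\|-\tfrac\ell2\big)^2\Big\}=\tfrac12\big(\|\mathbf a-\mathbf b\|-\ell\big)_+^2.\tag{7}$$

Indeed, if $\|\mathbf a-\mathbf b\|\le\ell$, the two circles of radius $\ell/2$ meet. Otherwise, the triangle inequality shows that $(\mathbf a+\mathbf b)/2$ is optimal. In both cases, the minimizers approach $(\mathbf a+\mathbf b)/2$ as $\|\mathbf a-\mathbf b\|\to\ell$.

Let $\bar{\mathcal F}$ be the minimum of $\mathcal F$ over the midpoint sensors, and let $\bar{\mathbf x}$ consist of the remaining positions. By the preceding observation, $\mathbf x$ is a local minimum point of $\mathcal F$ if and only if $\bar{\mathbf x}$ is one of $\bar{\mathcal F}$. From (7), and Lemma 1 applied to the remaining links, we get

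$$\bar{\mathcal F}(\bar{\mathbf x}+\mathbf w)=\bar{\mathcal F}(\bar{\mathbf x})+\Psi(\mathbf w)+o(\|\mathbf w\|^2),\qquad\Psi(\mathbf w)\equiv\beta^2+\theta\,\mathbf z^T\mathbf Q\mathbf z,\tag{8}$$

where $\beta\ge0$ is defined by

$$\beta^2\equiv\sum_{\text{remaining links}}\langle\mathbf e_{ij},\mathbf w_i-\mathbf w_j\rangle^2+\frac12\sum_{\text{variable }i}\langle\mathbf e_{iA},\mathbf w_i-\mathbf w_A\rangle_+^2.$$

Here $A$ stands for $A_3$ or $A_3'$, according to the half that contains $i$.

Assume that $X\cap Y\ne\emptyset$, and take $\mathbf z\ge\mathbf 0$ from Lemma 4(i). Keep the frame fixed, and set $\mathbf w_i=(0,z_i)$ for each variable sensor. All remaining links at variable sensors are horizontal, and $\mathbf e_{iA}$ has a negative vertical component. Hence $\beta=0$ and $\Psi(\mathbf w)<0$. By (8), $\mathbf x$ is not a local minimum point.

Now assume that $X\cap Y=\emptyset$. Since $\bar{\mathcal F}$ is invariant under rigid motions, it suffices to consider displacements with $\mathbf w_{A_1}=\mathbf 0$ and $\zeta_{A_2}=0$.

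The link $A_1A_2$ gives $|\xi_{A_2}|\le\beta$. The sensor $A_3$ has non-parallel links to $A_1$ and $A_2$, and each frame sensor of the left half has non-parallel links to $A_1$ and $A_3$. Thus all frame displacements are $O(\beta)$. The link from a variable sensor $i$ to $A_1$ or $A_1'$ then gives $\xi_i=O(\beta)$.

The vertical component of $\mathbf e_{iA}$ is $-1/\|\mathbf x_i-\mathbf x_A\|$, and $\|\mathbf x_i-\mathbf x_A\|=O(k)$. So the inequality $\langle\mathbf e_{iA},\mathbf w_i-\mathbf w_A\rangle\le\sqrt2\beta$ yields $\zeta_i\ge-O(k\beta)$, and hence $z_i\ge-O(k\beta)$. Splitting $\mathbf z=\mathbf z^+-\mathbf z^-$ into its positive and negative parts, we obtain $\|\mathbf z^-\|=O(k^{3/2}\beta)$. By Lemma 4(ii),

$$\begin{aligned}\mathbf z^T\mathbf Q\mathbf z&\ge\gamma\|\mathbf z^+\|^2-2\|\mathbf Q\|\|\mathbf z^+\|\|\mathbf z^-\|-\|\mathbf Q\|\|\mathbf z^-\|^2\\&\ge\frac\gamma2\|\mathbf z^+\|^2-\Big(\frac{2\|\mathbf Q\|^2}\gamma+\|\mathbf Q\|\Big)\|\mathbf z^-\|^2\ge\frac\gamma2\|\mathbf z^+\|^2-k^{O(1)}\beta^2.\end{aligned}$$

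The exponent in the last term does not depend on $c$. For large $c$, we therefore have

$$\Psi(\mathbf w)\ge\tfrac12\beta^2+\tfrac12\theta\gamma\|\mathbf z^+\|^2.$$

The right-hand side vanishes only if $\beta=0$ and $\mathbf z=\mathbf 0$, which forces $\mathbf w=\mathbf 0$. Since $\Psi$ is continuous and positively homogeneous of degree two, (8) shows that $\mathbf x$ is a local minimum point.

Last, consider the Hessian, for arbitrary $X$ and $Y$. By (4), $\mathbf w^T\mathbf H\mathbf w=\tilde\beta^2+\theta\,\mathbf z^T\mathbf Q\mathbf z$, where $\tilde\beta^2$ is the sum of squares over all links. Subtracting an infinitesimal rigid motion changes neither term, so we may normalize $\mathbf w$ as before. The two links of a midpoint sensor now give the two-sided bound $|\langle\mathbf e_{iA},\mathbf w_i-\mathbf w_A\rangle|\le\sqrt2\tilde\beta$. The same estimates yield $\|\mathbf z\|=O(k^{3/2}\tilde\beta)$, and so $\mathbf w^T\mathbf H\mathbf w\ge0$ for large $c$. □

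**Theorem 4.** *For every sufficiently large $K$ of the form $8k+14$, there is a network with $K$ sensors and diameter three on which every exact test with $B$-bit messages, deterministic or randomized, needs $\Omega(K^2/B)$ rounds. This holds already for instances with noise at most $1/K$, whose coordinates and squared measurements are integers of $O(\log K)$ bits.*

*Proof.* Given an exact test with $r$ rounds, let one party simulate the right half of $I(X,Y)$ and the other party the left half. They exchange the $42B$ bits that cross the $21$ links in each round, and then report whether any of their sensors objects. By Lemma 5, this decides whether $X\cap Y=\emptyset$. Hence $42Br+2=\Omega(k^2)$.

All coordinates and squared measurements are rational numbers of size $k^{O(1)}$, with a common denominator $k^{O(1)}$ that does not depend on $X$ or $Y$. Scaling all lengths by this denominator gives the last assertion. □

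*Remark* 2. Data of $O(\log K)$ bits per sensor and link can be pipelined along a spanning tree to one sensor in $O(K^2)$ rounds, when $B=\lceil\log_2K\rceil$. That sensor can then decide local optimality by itself. By Theorem 4, in the worst case no exact test saves more than a factor $O(\log K)$ over this centralized solution.

## 6 Conclusion

In this paper, we measured the cost of strengthening the distributed optimality condition of [10] in the plane. With unrestricted messages, the cluster condition on balls is optimal up to a constant factor. With messages of logarithmic length and a known graph, the worst-case number of rounds is, up to logarithmic factors, linear in $K$ for deterministic detection of strict saddles at a small fixed or inverse polynomial tolerance. It is quadratic for a necessary and sufficient condition on data of logarithmic bit length.

The bounds are worst-case statements, and two questions remain. Theorem 3 does not cover randomized tests, whose complexity with bounded messages we have not determined. The instances of Theorem 4 are degenerate and are not unit disk instances, and we do not know the cost of an exact test on unit disk networks.

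## A Appendix

Here we prove Proposition 1. The idea is to eliminate variables cluster by cluster, in an order that lets each cluster send its result over as many disjoint paths as it has outgoing links, up to a factor of two.

Let $\kappa(i,j)$ be the largest number of link-disjoint paths between sensors $i$ and $j$, with $\kappa(i,i)=\infty$. By Menger's theorem, it is also the size of a smallest cut between them. In particular, $\kappa(i,l)\ge\min\{\kappa(i,j),\kappa(j,l)\}$. We need two further results.

- *Gomory and Hu* [9]. There is a tree $\mathcal T$ on the sensors such that, for each edge $ij$ of $\mathcal T$, exactly $\kappa(i,j)$ links of the network join the two components of $\mathcal T-ij$.
- *Leighton, Maggs and Rao* [14]. Suppose that packets are assigned simple paths of length at most $D$, and that each link is used by at most $C$ packets. Then they can be delivered in $O(C+D)$ steps, with at most one packet crossing each link in each step.

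A *cluster* is the vertex set of a subtree of $\mathcal T$, with a designated *head*. Its *boundary sensors* are those with a link leaving it. The head stores a quadratic form in the displacements of the boundary sensors, called the *summary*. It also stores a rounded copy $\tilde{\mathbf G}_{ij}$ of $\mathbf G_{ij}$ for each link leaving the cluster.

Let $\mu\equiv\epsilon/(16K^3)$. To *round up* a symmetric matrix of order at most $2K$, we round its entries to the nearest multiples of $\mu$ and add $2K\mu\mathbf I$. This adds a positive semi-definite matrix of norm at most $4K\mu$.

The following procedure merges clusters in the manner of parallel tree contraction [16].

---

**Procedure 1** Elimination Test

---

1. **Initialization:** each sensor objects if (2) fails, and rounds up the matrices $\mathbf G_{ij}$ of its links. Each sensor is a cluster with summary zero.
2. **While** there are $p\ge2$ clusters, perform a phase:
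   - (a) Select at least $p/4$ *active* clusters, no two of them adjacent in $\mathcal T$, each with at most two edges of $\mathcal T$ leaving it.
   - (b) Each active cluster picks a tree edge $ij$ leaving it with the largest $\kappa(i,j)$, and joins the cluster at the other end. Its head sends everything it stores to the head of that cluster, which remains the head.
   - (c) The head of each enlarged cluster adds up the summaries and the rounded terms of (3) for the links that became internal. It takes the infimum over the displacements of the sensors that are no longer boundary sensors.
   - (d) If this infimum takes the value $-\infty$, or is a quadratic form with an eigenvalue below $-K$, the head objects. Otherwise, it rounds up the form and stores it as the new summary.

---

A sensor that has objected sends zeros from then on. The selection in step (a) is possible because at least half the vertices of a tree have degree at most two, and a tree is bipartite. All selections and routes depend only on the graph, and are fixed in advance.

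*Proof of Proposition 1.* We begin with correctness. Suppose that no sensor has objected so far. By induction, the form computed in step (c) is the infimum, over all non-boundary displacements of the cluster, of

$$\sum_{\text{links inside the cluster}}(\mathbf w_i-\mathbf w_j)^T\mathbf G_{ij}(\mathbf w_i-\mathbf w_j)+\mathbf w^T\mathbf E\mathbf w,\tag{9}$$

where $\mathbf E$ collects the rounding errors of its internal links and earlier summaries. There are at most $K^2$ roundings in total, and each adds a form between $0$ and $8K\mu\|\mathbf w\|^2$. Hence $0\preceq\mathbf E\preceq(\epsilon/2)\mathbf I$.

Let $\mathbf x$ be a local minimum point, so that (2) holds and $\mathbf H\succeq0$. Extend a displacement of the cluster by zero. Since $\mathbf G_{ij}\preceq\mathbf I$, the links leaving the cluster contribute at most $K\sum\|\mathbf w_i\|^2$ to (3), where the sum is over the boundary sensors. So (9) is at least $-K\sum\|\mathbf w_i\|^2$, and no head ever objects.

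Conversely, assume that no sensor objects. The final cluster has no boundary sensors, so the form of $\mathbf H+\mathbf E$ is bounded below. Thus $\mathbf H+\mathbf E\succeq0$, which gives $\nabla^2\mathcal F(\mathbf x)\succeq-\epsilon\mathbf I$. The procedure is therefore an $\epsilon$-test.

Next, we bound the length of the numbers. By (2), $\|\mathbf G_{ij}\|\le K$. A form accepted in step (d) has eigenvalues at least $-K$. Setting the non-boundary displacements in (9) to zero shows that its eigenvalues are at most $K+1$. So, until the first objection, every transmitted number is a multiple of $\mu$ of size $O(K)$, and fits in a packet of $O(\log(K/\epsilon))$ bits. After an objection the contents of the packets are irrelevant.

Last, we count the rounds. We maintain the following invariant: if a tree edge $ij$ leaves a cluster that contains $i$ and has head $h$, then $\kappa(h,i)\ge\kappa(i,j)$. It holds initially, since $h=i$.

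Let an active cluster $\mathcal C$ with head $h$ join the cluster with head $h'$ through the tree edge $ij$, and let $\lambda\equiv\kappa(i,j)$. The invariant for the two clusters gives $\kappa(h,h')\ge\lambda$. If $i'j'$ is another tree edge leaving $\mathcal C$, with $i'\in\mathcal C$, then

$$\kappa(h',i')\ge\min\{\lambda,\kappa(i',j')\}=\kappa(i',j').$$

Thus the invariant is preserved.

Every link leaving $\mathcal C$ belongs to the cut of one of at most two tree edges, so there are at most $2\lambda$ such links. Hence $\mathcal C$ has at most $\min\{|\mathcal C|,2\lambda\}$ boundary sensors, and its head sends at most

$$4\min\{|\mathcal C|,2\lambda\}^2+8\lambda\le16|\mathcal C|\lambda$$

numbers. We divide them among $\lambda$ link-disjoint simple paths from $h$ to $h'$, with at most $16|\mathcal C|$ packets on each path.

The active clusters are disjoint, so each link carries at most $16K$ packets in a phase. Each path has fewer than $K$ links. By [14], a phase takes $O(K)$ steps, each of $O(\lceil\log(K/\epsilon)/B\rceil)$ rounds. Every phase removes at least a quarter of the clusters, so there are $O(\log K)$ phases. □
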